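# Optimal Strategyproof Peak Selection in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n\ge3$ agents in a metric space must place a facility at one of their reported locations. We ask how closely a mechanism that is strategyproof in expectation can approximate the social cost of the best such location. We show that, in the worst case over metric spaces, the answer is exactly $1+\frac{(n-2)^2}{n(n-1)}$. For three agents this is $\frac76$, whereas Meir's Proportional Distance mechanism obtains $\frac54$. We also consider three agents when the facility may be placed anywhere. In every metric space with compact closed balls, and so on every finite graph, we give a strategyproof $\frac54$-approximation of the unrestricted optimum, improving on the $\frac43$ of random dictator.

## 1 Introduction

A facility location mechanism collects the agents' preferred points, or *peaks*, and returns a lottery over locations. It should be *strategyproof*, so that lying never reduces an agent's expected distance from the facility. Subject to this, it should approximately minimize the sum of distances [10]. On lines and trees the median achieves both goals exactly [9, 13]. In an arbitrary metric space, the standard guarantee is the ratio $2-\frac2n$ of the *random dictator* (RD) [1].

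Meir [8] found another mechanism for three agents that works in every metric space. His *Proportional Distance* (PD) mechanism weights each agent by the opposite side of the triangle of reports. Like RD it is *peaks-only*, and a star shows that no such mechanism beats $\frac43$ against the optimal location. However, Meir also proved that PD is within a factor $\frac54$ of the *best peak*.

The best peak is the appropriate benchmark when the facility must be hosted by a participant, as when a group picks a representative or a server. It also isolates the effect of incentives, since without them the ratio would be $1$. The bound $\frac54$ is tight for PD, but it seems not to have been asked whether another mechanism does better. Our question is therefore: *how well can a strategyproof mechanism select a peak in an arbitrary metric space?*

Later work has concentrated on particular spaces. Rogowski and Dziubiński obtained $\frac74$ on the circle for odd $n$ [11], and Chan, Lin and Wang improved this to $\frac32$ (see [12]). For three agents, computer search gives certified ratios of $1.10747$ on the circle and $1.2028$ on the theta graph with equal paths [12]. Barak [2] proves lower bounds for peaks-only mechanisms in Euclidean space, against the unrestricted optimum. Deligkas, Lotfi and Voudouris [3] restrict facilities to reported locations as we do, but study several facilities on a line.

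For general metric spaces, we know of no guarantee against the best peak beyond those of PD and RD. Against the unrestricted optimum, the best bounds we know for three agents are still $\frac{13}{12}$ and $\frac43$, and Meir [8] asks whether the latter is tight.

### 1.1 Contribution

Let
$$\rho_n=1+\frac{(n-2)^2}{n(n-1)} .$$
We introduce the *Tripod* mechanism, which is peaks-only and uses only the distances between reports. For every $n\ge3$ and every metric space, it is strategyproof and within a factor $\rho_n$ of the best peak. On a star with $n$ leaves, no strategyproof peaks-only mechanism does better. Tripod also retains the ratio $2-\frac2n$ against the unrestricted optimum. It is thus worst-case optimal among strategyproof peaks-only mechanisms for both benchmarks at once.

We then drop the peaks-only requirement. Our *Dispersion* mechanism for three agents is strategyproof and within a factor $\frac54$ of the unrestricted optimum, in every metric space with compact closed balls. Hence $\frac43$ is not tight for general graphs.

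Table 1 collects the bounds. They concern general spaces and do not improve the best ratios for the circle. The proofs are self-contained and use no computer assistance. One case analysis is deferred to the appendix.

## 2 Preliminaries

Let $(\mathcal X,d)$ be a metric space and $\mathbf a\in\mathcal X^n$ a profile. A mechanism $f$ maps $\mathbf a$ to a lottery $f_{\mathbf a}$ over $\mathcal X$. The cost of a lottery $h$ to agent $i$ is $c_i(\mathbf a,h)=E_{z\sim h}[d(a_i,z)]$, and its social cost is $SC(\mathbf a,h)=\sum_i c_i(\mathbf a,h)$. Identifying points with degenerate lotteries, our two benchmarks are
$$OPT(\mathbf a)=\inf_{z\in\mathcal X}SC(\mathbf a,z),\qquad BP(\mathbf a)=\min_i SC(\mathbf a,a_i).$$

### 2.1 Mechanism Properties

We call $f$ *strategyproof* if $c_i(\mathbf a,f_{\mathbf a})\le c_i(\mathbf a,f_{\mathbf a'})$ whenever $\mathbf a'$ differs from $\mathbf a$ only in entry $i$. A fixed lottery over strategyproof mechanisms is strategyproof. We call $f$ *peaks-only* if $f_{\mathbf a}$ is always supported on $\{a_1,\dots,a_n\}$.

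### 2.2 Three Points

For three agents, $(i,j,k)$ always denotes an ordering of $\{1,2,3\}$. Put
$$d_i=d(a_j,a_k),\qquad S=\tfrac12(d_1+d_2+d_3),\qquad g_i=S-d_i\ge0 .$$
Then $d_i=g_j+g_k$ and $S=g_1+g_2+g_3$. The peaks thus have the same distances as the tips of a tripod with *legs* $g_1,g_2,g_3$, also known as Gromov products. The center of this tripod need not exist in $\mathcal X$.

We have $SC(\mathbf a,a_i)=S+g_i$, so RD has social cost $\frac43S$. The triangle inequality gives $OPT(\mathbf a)\ge S$.

## 3 Selecting a Peak

### 3.1 The Tripod Mechanism

The mechanism draws one agent as a referee and holds a lottery between the other two, favoring the one nearer to the referee. Referees appear in the work of Fain et al. [4], where the referee simply picks the nearer of two proposals. Here both the lottery and the choice of referee vary continuously with the reports.

**Definition 1.** For three agents, the *Tripod mechanism* draws a referee $i$ with probability $\lambda_i$. It then selects $a_j$ with probability $g_k/d_i$ and $a_k$ with probability $g_j/d_i$. To define $\lambda$, order the agents so that $g_1\ge g_2\ge g_3$, and let
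$$W=g_1+g_2+2g_3,\qquad v=g_1/W,\qquad N=g_1+3g_2+3g_3 .$$

| Case | Range | $(\lambda_1,\lambda_2,\lambda_3)$ |
|---|---|---|
| I | $g_1\le g_2+2g_3$ | $\left(\frac13,\ \frac13,\ \frac13\right)$ |
| II | $g_2+2g_3\le g_1\le3g_2$ | $\left(\frac12-\frac v3,\ \frac16+\frac v3,\ \frac13\right)$ |
| III | $3g_2\le g_1$ | $\frac1{2N}\left(3d_1,\ d_2+2g_2,\ d_3+2g_3\right)$ |

If all reports coincide, the mechanism returns that point.

Cases I and II agree on their common boundary, where $v=\frac12$. Cases II and III agree on theirs, where $2N=3W$. Agents with equal legs get equal weights. So $\lambda$ is a well-defined continuous function of $g\neq0$. If $d_i=0$ then $\lambda_i=0$, so the mechanism never divides by zero.

For example, on the profile $(0,1,2)$ on a line, Tripod selects the peaks with probabilities $(\frac16,\frac23,\frac16)$. PD uses $(\frac14,\frac12,\frac14)$.

*Remark.* A uniformly random referee would not be strategyproof. Suppose $d(a_2,a_3)=10$, and agent 1 is at distances $49$ and $41$ from these points. Her cost would be $40+\frac35$. By reporting a point at distance $1$ from herself, with distances $50$ and $40$ from the others, she would lower it to $40+\frac7{15}$.

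Let $m_i=\lambda_i/d_i$. In Case III we have $m_1=\frac3{2N}$, and we use this value also when $d_1=0$. The probability of selecting agent $i$ is
$$p_i=m_jg_k+m_kg_j .\tag{1}$$
Agent $i$ has expected cost $g_i$ when another agent is the referee, and $g_i+2g_jg_k/d_i$ when she is the referee. Her overall cost is therefore
$$c_i=g_i+e_i,\qquad\text{where}\quad e_i=2m_ig_jg_k\ge0 .\tag{2}$$

The next lemma lists everything we need about $\lambda$. It is proved in Appendix A.

**Lemma 1.** *Fix any ordering $(i,j,k)$. Write $\partial_i=\partial/\partial g_i$ and $D=\partial_k-\partial_j$. For $g\ne0$, the formulas of each case satisfy the following throughout the range of that case.*

- (a) $m_i\ge\frac1{3S}$, $\ \lambda_i\le\frac12$, $\ e_i\le\frac16d_i$, *and* $p_i\le\frac23$.
- (b) $0\le-\partial_i\lambda_i\le\lambda_i/S$.
- (c) $Dm_k\ge0$.
- (d) $g_j\,D(g_km_i)+g_im_k\le\frac12$.

The orderings and cases divide the leg vectors into finitely many convex cones, and $\lambda$ and $m$ are continuous away from $0$. We may therefore integrate (b)–(d) along segments that avoid $0$.

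**Theorem 2.** *For three agents, the Tripod mechanism is strategyproof in every metric space.*

*Proof.* The legs are not assumed to be sorted in this proof. Let agent 1 report $a_1'$, put $\varepsilon=d(a_1,a_1')$, and mark quantities of the reported profile with primes. The distance $y=g_2+g_3=g_2'+g_3'$ is unchanged. If $y=0$, the outcome is $a_2=a_3$ whatever she reports, so assume $y>0$.

Put $s=g_1-g_1'$ and $t=g_3-g_3'=g_2'-g_2$. After possibly exchanging agents 2 and 3, we have $t\ge0$. Since
$$d(a_1,a_2)-d(a_1',a_2)=s-t,\qquad d(a_1,a_3)-d(a_1',a_3)=s+t,$$
the triangle inequality gives $\varepsilon\ge|s|+t$. By (2), her true cost after the deviation is
$$
\begin{aligned}
&g_1'+e_1(g')+p_1'\varepsilon+p_2'(s-t)+p_3'(s+t)\\
&\qquad\ge\ g_1+e_1(g')+(1-2p_2')\,t+p_1'(|s|-s).
\end{aligned}
$$
Her truthful cost is $g_1+e_1(g)$. With $\hat g=(g_1',g_2,g_3)$, it thus suffices to prove
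$$e_1(\hat g)-e_1(g')\le(1-2p_2')\,t,\tag{3}$$
$$e_1(g)-e_1(\hat g)\le p_1'(|s|-s).\tag{4}$$

For (3), follow the segment $\gamma(\tau)=(g_1',\,g_2'-\tau,\,g_3'+\tau)$, $0\le\tau\le t$, from $g'$ to $\hat g$. This is a path of leg vectors, and it need not be realized in $\mathcal X$. By (c), $m_3(\gamma)\ge m_3'$. Then (d) gives
$$\gamma_2\,\frac{d}{d\tau}\big(\gamma_3\,m_1(\gamma)\big)\le B,\qquad\text{where } B=\tfrac12-g_1'm_3' .$$
We have $B\ge\frac12-\lambda_3'\ge0$ and $0\le g_2\le\gamma_2$. So the inequality remains true when the factor $\gamma_2$ is replaced by $g_2$. Integrating yields
$$g_2\big(g_3m_1(\hat g)-g_3'm_1'\big)\le Bt .$$
Therefore, using (1) in the last step,
$$e_1(\hat g)-e_1(g')=2g_2g_3m_1(\hat g)-2(g_2+t)g_3'm_1'\le 2Bt-2g_3'm_1't=(1-2p_2')\,t .$$

For (4), note that
$$e_1(g)-e_1(\hat g)=\frac{2g_2g_3}{y}\big(\lambda_1(g)-\lambda_1(\hat g)\big).$$
If $s\ge0$, this is at most $0$ by (b). Suppose $s<0$, so that $S'=S+|s|$. By (b), the product $S\lambda_1$ is nondecreasing in the first leg. Hence
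$$\lambda_1(g)-\lambda_1(\hat g)\le\lambda_1(g)\Big(1-\frac S{S'}\Big)\le\frac{|s|}{2S'} .$$
As $2g_2g_3/y\le y/2$, the left side of (4) is at most $\frac{y|s|}{4S'}$. By (1) and (a), $p_1'\ge\frac y{3S'}$, so the right side is at least $\frac{2y|s|}{3S'}$. ∎

**Proposition 3.** *For three agents, the social cost of Tripod is at most $\frac43S$ and at most $\frac76BP(\mathbf a)$.*

*Proof.* Put $w_i=p_ig_i$. Since $c_i=p_j(g_i+g_j)+p_k(g_i+g_k)$, we have $e_i=w_j+w_k-w_i$. By (2) and Lemma 1(a),
$$0\le w_j+w_k-w_i\le\tfrac16d_i,\qquad \sum_iw_i=\sum_ie_i\le\tfrac13S .\tag{5}$$
The social cost equals $S+w_1+w_2+w_3$, which proves the first bound. For each $i$, it also equals
$$S+e_i+2p_ig_i\ \le\ S+\tfrac16(S-g_i)+\tfrac43g_i=\tfrac76(S+g_i)=\tfrac76SC(\mathbf a,a_i).\qquad∎$$

### 3.2 Beyond Three Agents

Deciding through random groups of three is a familiar device in social choice [4, 6]. For our problem it gives the optimal ratio for every $n$.

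**Definition 2.** For $n\ge3$, the *Tripod mechanism* draws three distinct agents uniformly at random and applies Definition 1 to their reports.

**Theorem 4.** *For every $n\ge3$ and every metric space, Tripod is strategyproof. Its social cost is at most $\rho_n\,BP(\mathbf a)$ and at most $(2-\frac2n)\,OPT(\mathbf a)$.*

The main task is to bound the cost of agents outside the sample. For a triple $T$ of agents, let $C(z,T)$ be the expected distance from a point $z$ to the outcome on $T$. For triples $T$ and quadruples $Q$, define
$$I(T)=\sum_{l\in T}C(a_l,T),\qquad U(Q)=\sum_{l\in Q}C(a_l,Q\setminus\{l\}).$$
The social cost of the mechanism then satisfies
$$\binom n3\,SC(\mathbf a,f_{\mathbf a})=\sum_TI(T)+\sum_QU(Q).\tag{6}$$
Fix a point $o\in\mathcal X$, and write $r_l=d(o,a_l)$ and $r(A)=\sum_{l\in A}r_l$.

**Lemma 5.** *Every quadruple $Q$ satisfies $U(Q)\le2r(Q)$.*

*Proof.* We first claim that, in any triple, all numbers $b_i\in[0,g_i]$ satisfy
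$$\sum_ip_i(g_i-2b_i)\le\tfrac13\sum_i(g_i-b_i).\tag{7}$$
Both sides are affine in $(b_1,b_2,b_3)$, so it suffices to check the vertices of the box. At the origin, (7) is the second part of (5). If $b_i=g_i$ and $b_j=b_k=0$, it reads $e_i\le\frac13d_i$. At the other vertices, the left side is $-e_i$ for some $i$, or $-\sum_iw_i$, and so is nonpositive. This proves the claim.

Now consider the three perfect matchings of $Q$. Let $\sigma$ be the largest of their total lengths, so that $\sigma\le r(Q)$. Define the *deficit* of a matching as half the difference between $\sigma$ and its length. Let $b$ be the sum of the three deficits.

Fix $l\in Q$, and let $T=Q\setminus\{l\}$ have half-perimeter $S_T$. For $i\in T$, let $b_i$ be the deficit of the matching that pairs $l$ with $i$. This matching has length $d(a_l,a_i)+d_i$. If it is a longest one, then $b_i=0$. Otherwise a longest one pairs $l$ with some $j\ne i$, and
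$$2b_i=d(a_l,a_j)-d(a_l,a_i)+d_j-d_i\le d_k+d_j-d_i=2g_i .$$
So (7) applies. Since $d(a_l,a_i)=\sigma-S_T+g_i-2b_i$, we obtain
$$C(a_l,T)\le\sigma-\tfrac23S_T-\tfrac13b .$$
The four values $S_T$ add up to the sum of all six distances in $Q$, which is $3\sigma-2b$. Hence
$$U(Q)\le4\sigma-\tfrac23(3\sigma-2b)-\tfrac43b=2\sigma\le 2r(Q).\qquad∎$$

**Lemma 6.** *If $Q=T\cup\{l\}$ is a quadruple and $a_l=o$, then $U(Q)+I(T)\le3r(Q)$.*

*Proof.* Write $T=\{1,2,3\}$ and $R=r(T)=r(Q)$, and let $d_i,g_i,p_i,S$ refer to $T$. The leg of agent $l$ in the triple $\{l,j,k\}$ is $\phi_i=\frac12(r_j+r_k-d_i)\ge0$. These legs satisfy
$$\phi_1+\phi_2+\phi_3=R-S,\qquad r_i=g_i+\phi_j+\phi_k-\phi_i\le g_i+R-S .$$
By (5),
$$C(o,T)=\sum_ip_ir_i\le\tfrac13S+R-S=R-\tfrac23S .$$
Next, (2) and Lemma 1(a) give $C(o,\{l,j,k\})\le\phi_i+\frac16d_i$. By the triangle inequality,
$$\sum_{i\in T}C(a_i,\{l,j,k\})\le\sum_{i\in T}\Big(r_i+\phi_i+\tfrac16d_i\Big)=2R-\tfrac23S .$$
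Thus $U(Q)\le3R-\frac43S$. Finally, $I(T)\le\frac43S$ by Proposition 3. ∎

*Proof of Theorem 4.* The sample does not depend on the reports, so strategyproofness follows from Theorem 2.

For any $o$, Proposition 3 gives $I(T)\le\frac43r(T)$. Together with Lemma 5, this bounds (6) by
$$\Big[\tfrac43\tbinom{n-1}2+2\tbinom{n-1}3\Big]SC(\mathbf a,o)=\tbinom n3\Big(2-\frac2n\Big)SC(\mathbf a,o).$$

Now let $o=a_l$ be a best peak, so $r_l=0$. Split the terms of (6) into three groups.

- A triple $T\ni l$ contributes at most $\frac76r(T)$, by Proposition 3.
- A triple $T\not\ni l$ and the quadruple $T\cup\{l\}$ together contribute at most $3r(T)$, by Lemma 6.
- A quadruple $Q\not\ni l$ contributes at most $2r(Q)$, by Lemma 5.

The total coefficient of each $r_i$ with $i\neq l$ is
$$\tfrac76(n-2)+3\tbinom{n-2}2+2\tbinom{n-2}3=\frac{(n-2)(2n^2-5n+4)}6=\tbinom n3\rho_n .\qquad∎$$

### 3.3 A Matching Lower Bound

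Meir [8] observed that one agent on each leaf of a star forces every peaks-only mechanism to pay $(2-\frac2n)\,OPT$. In that profile all peaks are equally good. A single deviation from it gives the lower bound against the best peak.

**Theorem 7.** *On the star with $n\ge3$ unit edges, every strategyproof peaks-only mechanism for $n$ agents has a profile where its social cost is at least $\rho_n\,BP>0$.*

*Proof.* Place one agent on each leaf. Some agent is selected with probability at most $\frac1n$, so her cost is at least $2-\frac2n$. Let $\mathbf a'$ be the profile in which she reports the center, and let $p$ be the probability of the center at $\mathbf a'$. This report costs her $p+2(1-p)$. Strategyproofness therefore forces $p\le\frac2n$.

At $\mathbf a'$, the center has social cost $n-1$ and each other peak has social cost $(n-1)+(n-2)$. The ratio at $\mathbf a'$ is thus at least
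$$1+\Big(1-\frac2n\Big)\frac{n-2}{n-1}=\rho_n .\qquad∎$$

## 4 Beyond Peaks

We return to three agents and compare with $OPT$. To beat $\frac43$, a mechanism must sometimes use a point that nobody reported. With money, one could select the optimal point and charge Groves payments [7]. We instead modify the objective so that the corresponding payments vanish.

In this section we assume that closed balls in $\mathcal X$ are compact. This covers finite graphs, discrete or continuous, and finite-dimensional normed spaces.

A *candidate* for $\mathbf a$ is a lottery $h$ with weights $p_1,p_2,p_3$ on the three peaks and weight $p_0$ on one further point $o\in\mathcal X$. These four points need not be distinct. For any finitely supported lottery $h$, define
$$V(h)=E[d(z,z')],\qquad \Phi_{\mathbf a}(h)=SC(\mathbf a,h)-\tfrac12V(h),$$
where $z,z'$ are independent draws from $h$. The same correction term appears in the energy score for probabilistic forecasts [5].

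**Definition 3.** The *Dispersion mechanism* runs RD with probability $\frac34$. With probability $\frac14$, it draws from a candidate that minimizes $\Phi_{\mathbf a}$, with ties broken by any fixed rule.

A minimizer exists. For fixed weights, $o$ enters $\Phi_{\mathbf a}$ only through $p_0\sum_{i=1}^3(1-p_i)d(o,a_i)$. A sufficiently distant $o$ is therefore no better than $o=a_1$, and we may minimize over a compact set.

**Lemma 8.** *Let $h$ be a minimizing candidate for $\mathbf a$. Then $c_i(\mathbf a,h)=\Phi_{\mathbf a}(h)-d_i$ for every agent $i$.*

*Proof.* If $p_0=0$, we can move $o$ to a point in the support of $h$ without changing $h$. So assume that $o$ is in the support. Define
$$F(u)=SC(\mathbf a,u)-E_{z\sim h}[d(u,z)],\qquad \Lambda=E_{z\sim h}[F(z)]=SC(\mathbf a,h)-V(h).$$
The derivative of $\Phi_{\mathbf a}$ at $h$, in the direction of the point mass at $u$, is $F(u)-\Lambda$. By minimality, $F\ge\Lambda$ on $\{o,a_1,a_2,a_3\}$. Since $\Lambda$ is the mean of $F$, equality holds on the support of $h$.

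We claim that equality also holds at a peak with no weight. Say $p_3=0$. Then
$$
\begin{aligned}
F(a_3)-F(o)&=\sum_{i=1,2}(1-p_i)\big(d(a_3,a_i)-d(o,a_i)\big)-(1+p_0)\,d(o,a_3)\\
&\le(1-p_0-p_1-p_2)\,d(o,a_3)=0 .
\end{aligned}
$$
Hence $F(a_i)=\Lambda$ for every $i$, that is, $c_i(\mathbf a,h)=S+g_i-\Lambda$. Summing gives $SC(\mathbf a,h)=4S-3\Lambda$. Consequently
$$\Phi_{\mathbf a}(h)=\tfrac12\big(SC(\mathbf a,h)+\Lambda\big)=2S-\Lambda=c_i(\mathbf a,h)+d_i .\qquad∎$$

Agent $i$ cannot affect $d_i$, so her interest is aligned with $\Phi_{\mathbf a}$. She may still gain by changing the set of candidates. The RD component offsets this gain.

**Theorem 9.** *For three agents in a metric space with compact closed balls, the Dispersion mechanism is strategyproof and has social cost at most $\frac54OPT(\mathbf a)$.*

*Proof.* Let agent 1 report $a_1'$, and put $\varepsilon=d(a_1,a_1')$. Let $h$ and $h'$ be the minimizers chosen at the true and reported profiles. Write $o'$ and $p'$ for the extra point and the weights of $h'$.

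Lemma 8 at the reported profile says that
$$c_2(\mathbf a,h')+c_3(\mathbf a,h')-\tfrac12V(h')=d_1 .$$
Thus $c_1(\mathbf a,h')=\Phi_{\mathbf a}(h')-d_1$. Let $h''$ be obtained from $h'$ by moving the weight $p_1'$ from $a_1'$ to $a_1$. This is a candidate for $\mathbf a$, so
$$c_1(\mathbf a,h)-c_1(\mathbf a,h')=\Phi_{\mathbf a}(h)-\Phi_{\mathbf a}(h')\le\Phi_{\mathbf a}(h'')-\Phi_{\mathbf a}(h').$$
The part of $\Phi_{\mathbf a}$ that depends on the position $u$ of the moved weight is
$$p_1'\big[d(u,a_1)+(1-p_2')\,d(u,a_2)+(1-p_3')\,d(u,a_3)-p_0'\,d(u,o')\big].$$
When $u$ moves from $a_1'$ to $a_1$, the first distance drops by $\varepsilon$ and each other distance changes by at most $\varepsilon$. Therefore
$$c_1(\mathbf a,h)-c_1(\mathbf a,h')\le p_1'(p_1'+2p_0')\,\varepsilon\le(p_0'+p_1')^2\varepsilon\le\varepsilon .$$
Under RD, the deviation raises her cost by exactly $\varepsilon/3$. Her total gain is at most $\frac14\varepsilon-\frac34\cdot\frac\varepsilon3=0$.

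For the approximation, every point mass is a candidate, so $\Phi_{\mathbf a}(h)\le OPT(\mathbf a)$. By Lemma 8, $SC(\mathbf a,h)=3\Phi_{\mathbf a}(h)-2S$. The social cost of the mechanism is thus at most
$$\tfrac34\cdot\tfrac43S+\tfrac14\big(3\,OPT(\mathbf a)-2S\big)=\tfrac12S+\tfrac34OPT(\mathbf a)\le\tfrac54OPT(\mathbf a).\qquad∎$$

## 5 Discussion

| Mechanisms | Benchmark | Agents | Previous upper bound | Upper bound here | Lower bound |
|---|---|---|---|---|---|
| peaks-only | $BP$ | $3$ | $\frac54$ (PD) | $\frac76$ (Prop. 3) | $\frac76$ (Thm. 7) |
| peaks-only | $BP$ | $n\ge4$ | $2-\frac2n$ (RD) | $\rho_n$ (Thm. 4) | $\rho_n$ (Thm. 7) |
| peaks-only | $OPT$ | $n\ge3$ | $2-\frac2n$ (RD) | $2-\frac2n$ (Thm. 4) | $2-\frac2n$ [8] |
| all | $OPT$ | $3$ | $\frac43$ (RD, PD) | $\frac54$ (Thm. 9) | $\frac{13}{12}$ [8] |

**Table 1.** Ratios of randomized strategyproof mechanisms, in the worst case over metric spaces. Theorem 9 assumes compact closed balls.

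Meir's guarantee of $\frac54$ against the best peak can thus be strengthened in two ways. The constant can be lowered to $\frac76$, or the benchmark can be replaced by the unrestricted optimum.

For peak selection, examining more than three reports does not help in the worst case. Moreover, Lemmas 5 and 6 use only that the three-agent rule is peaks-only and satisfies $0\le e_i\le d_i/6$, so they may be useful for other rules. The advantage over RD is $\frac{n-2}{n(n-1)}$. It matters most in small groups, and by Theorem 7 it must vanish as $n$ grows.

Two questions remain open. The first is to find the optimal ratio against $OPT$ for three agents on general graphs, which now lies in $[\frac{13}{12},\frac54]$. The second is to find the optimal ratio for peak selection in spaces that contain no tripod, such as the Euclidean plane, where our lower bound does not apply.

## Appendix A: The Referee Weights

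*Proof of Lemma 1.* Assume $g_1\ge g_2\ge g_3$ and $g_1>0$. Let $L_{ijk}$ denote the left side of (d). Note that $Dd_i=0$ and $Dd_k=-1$. In Cases I and II all three distances are positive, so (c) is equivalent to $-d_kD\lambda_k\le\lambda_k$, and
$$L_{ijk}=\frac{g_j}{d_i}\big(\lambda_i+g_kD\lambda_i\big)+\frac{g_i}{d_k}\lambda_k .$$

We first reduce (a). In each case we will see that
$$\lambda_1\le\tfrac13\le\lambda_2,\lambda_3\le\tfrac12 .\tag{8}$$
This has the following consequences.

- For $i=2,3$, we get $p_i\le1-\lambda_i\le\frac23$. Since $d_i\le S$, we also get $m_i\ge\frac1{3S}$.
- We have $p_1=\lambda_2g_3/d_2+\lambda_3g_2/d_3\le\frac12$.
- Whenever $\lambda_i\le\frac13$, the inequality $4g_jg_k\le d_i^2$ gives $e_i\le d_i/6$.

So for (a) it remains to check (8), the bound $m_1\ge\frac1{3S}$, and the bound $\lambda_ig_jg_k/d_i^2\le\frac1{12}$ when $\lambda_i>\frac13$.

### Case I

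All weights equal $\frac13$, so (a), (b) and (c) are immediate. Part (d) reads
$$\frac{g_j}{g_j+g_k}+\frac{g_i}{g_i+g_j}\le\frac32 .$$
Unless $(i,j,k)=(1,2,3)$, one of the two fractions is at most $\frac12$. For that ordering, $g_1\le g_2+2g_3$ bounds the sum by $\frac{g_2}{d_1}+\frac{g_2+2g_3}{2d_1}\le\frac32$.

### Case II

Here $\frac12\le v\le\frac34$, so $\lambda_1\in[\frac14,\frac13]$ and $\lambda_2\in[\frac13,\frac5{12}]$, which gives (8). We also have
$$g_3\le\tfrac14d_2,\qquad 2d_1\le S\le W,\qquad d_1\le(1-v)W,$$
$$(\partial_1v,\ \partial_2v,\ \partial_3v)=\tfrac1W(1-v,\,-v,\,-2v).$$

**(a)** We have $m_1\ge\frac1{4d_1}\ge\frac1{2S}$. Also $\lambda_2\,g_1g_3/d_2^2\le\frac5{12}\cdot\frac3{16}<\frac1{12}$.

**(b)** The three values of $-\partial_i\lambda_i$ are $\frac{1-v}{3W}$, $\frac v{3W}$ and $0$. Each lies in $[0,\frac1{4S}]$, and each $\lambda_i$ is at least $\frac14$.

**(c)** For $k=1$, we have $-d_1D\lambda_1\le d_1\frac{1+v}{3W}\le\frac{1-v^2}3\le\frac14\le\lambda_1$. For $k=2$, we have $-d_2D\lambda_2\le\frac{d_2}{3W}\le\frac13\le\lambda_2$. For $k=3$, the weight is constant.

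**(d)** We check the six orderings.

- *Ordering $(1,2,3)$.* Here $D\lambda_1=\frac v{3W}$, so $\lambda_1+g_3D\lambda_1=\frac12-\frac{g_1S}{3W^2}$. Using $W^2-d_3S=g_3(3d_3+4g_3)$,
$$
\begin{aligned}
3d_1\Big(L_{123}-\frac12\Big)&=g_1\Big(\frac{d_1}{d_3}-\frac{g_2S}{W^2}\Big)-\frac32g_3\\
&=g_3\left[\frac{g_1}{d_3}\Big(1+\frac{g_2(3d_3+4g_3)}{W^2}\Big)-\frac32\right].
\end{aligned}
$$
Put $x=g_2/d_3$. Since $(3d_3+4g_3)/W^2\le3/d_3$, the bracket is at most $(1-x)(1+3x)-\frac32\le\frac43-\frac32<0$.

- *Ordering $(1,3,2)$.* Here $D\lambda_1<0$. Put $x=g_3/g_2$ and use $g_1\le3g_2$ to get
$$L_{132}\le\frac x{3(1+x)}+\frac5{4(3+x)}=\frac12-\frac{2x^2-3x+3}{12(1+x)(3+x)}<\frac12 .$$

- *Ordering $(2,1,3)$.* Here $D\lambda_2<0$ and $v\le g_1/d_3$. So
$$L_{213}\le\frac16+\frac{g_1}{3d_3}+\frac{g_2}{3d_3}=\frac12 .$$

- *Ordering $(2,3,1)$.* Here $g_1D\lambda_2=\frac13v(1+v)$. For $\frac12\le v\le\frac34$,
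$$L_{231}\le\frac14\Big(\lambda_2+\frac{v(1+v)}3\Big)+\lambda_1=\frac12+\frac{2v^2-4v+1}{24}<\frac12 .$$

- *Orderings $(3,1,2)$ and $(3,2,1)$.* Since $\lambda_3$ is constant, $L_{312}\le\frac13+\frac14\cdot\frac5{12}<\frac12$ and $L_{321}\le\frac16+\frac16$.

### Case III

Here $S\le N\le3S$ and
$$m_1=\frac3{2N},\qquad m_2=\frac{1+2g_2/d_2}{2N},\qquad m_3=\frac{1+2g_3/d_3}{2N}.$$
We use only that $g_1\ge3g_2$ and $g_1\ge3g_3$. Indices 2 and 3 are therefore symmetric, and we omit the checks obtained by exchanging them.

**(a)** We have $m_1\ge\frac1{2S}$. Next,
$$2\lambda_2=\frac{(g_1+g_3)+2g_2}{(g_1+3g_3)+3g_2}$$
lies between $\frac23$ and $\frac{g_1+g_3}{g_1+3g_3}$, and the latter is in $[\frac23,1]$. This gives (8). It also gives
$$\lambda_2\frac{g_1g_3}{d_2^2}\le\frac{g_1g_3}{2(g_1+g_3)(g_1+3g_3)}\le\frac1{12},$$
where the last step is the inequality $(g_1-g_3)^2+2g_3^2\ge0$.

**(b)** We have $-\partial_1\lambda_1=\lambda_1/N$ and $-\partial_2\lambda_2=\frac{g_1-3g_3}{2N^2}\in[0,\lambda_2/N]$.

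**(c)** For $k=1$, we have $DN=-2$, so $m_1$ increases. For $(j,k)=(3,2)$, $N$ is constant and $g_2/d_2$ increases. For $(j,k)=(1,2)$, we have $DN=2$ and $D(g_2/d_2)\ge1/d_2$. Hence
$$N^2\,Dm_2\ge\frac{N-d_2-2g_2}{d_2}\ge0 .$$

**(d)** For the orderings $(1,2,3)$, $(2,1,3)$ and $(2,3,1)$, the value of $Dm_i$ is $0$, $-2m_2/N$ and $2m_2/N$, respectively. Therefore
$$
\begin{aligned}
2N\,L_{123}&=3g_2+g_1\Big(1+\frac{2g_3}{d_3}\Big)\le g_1+3g_2+2g_3\le N,\\
2N\,L_{213}&\le g_1\Big(1+\frac{2g_2}{d_2}\Big)+g_2\Big(1+\frac{2g_3}{d_3}\Big)\le g_1+3g_2+2g_3\le N,\\
2N\,L_{231}&=g_3\Big(1+\frac{2g_2}{d_2}\Big)\Big(1+\frac{2g_1}N\Big)+3g_2\le5g_3+3g_2\le N .
\end{aligned}
$$
The last line uses $g_2\le d_2/3$, $g_1\le N$ and $2g_3\le g_1$. ∎
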